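# Local Minima of the Laplacian Kernel Calibration Measure Are Calibrated

Claude

*Autonomous unpublished manuscript*

## Abstract

The maximum mean calibration error (MMCE) of Kumar, Sarawagi and Jain vanishes exactly at calibrated predictors. This guarantee and its later quantitative forms concern the value of MMCE. However, MMCE is not convex in the predictions, and it is minimized by local search. We prove that with the Laplacian kernel, every local minimum of MMCE under recalibration is perfectly calibrated, and every uncalibrated stationary point is a strict saddle. We also bound MMCE linearly by the norm of its own gradient, up to a term for tied confidences, with optimal exponents. A related bound holds for the joint objective NLL + λ·MMCE, and proximal descent converges to calibration from every initial predictor. The kernel matters: every universal kernel with a $C^3$ feature map, including the Gaussian, has uncalibrated local minima.

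## 1. Introduction

Guo et al. (2017) observed that accurate neural networks often report unreliable confidences. Kumar et al. (2018) responded by adding a kernel penalty, MMCE, to the training loss. Their main theorem says that for a universal kernel, MMCE is zero if and only if the predictor is calibrated. The strongest later form of this theorem that we know is due to Błasiok et al. (2023a). They show that for the Laplacian kernel, MMCE lies between constant multiples of the lower distance to calibration and of its square root.

Both results become useful once MMCE has been made small. Neither says whether descent can make it small. Moving a confidence changes both its residual and its position in the kernel, and the resulting objective has uncalibrated stationary points.

We strengthen the theorem of Kumar et al. from global minima to local ones. For the Laplacian kernel of any width, we prove the following.

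- All local minima under recalibration, and even all second-order stationary points, are calibrated (Theorem 1).
- If no confidence value has probability above $a$, then $\mathrm{MMCE}\le C(\|\nabla \mathrm{MMCE}\|+a^{3/4})$. The gradient of the joint training objective also controls calibration (Theorem 2).
- Vanishing derivatives along $B$ equal-mass bins certify smooth calibration error $O(1/B)$ (Theorem 3).
- Proximal descent reaches MMCE $O(t^{-1/2})$ by time $t$, however small its steps (Theorem 4).

Unlike the original theorem, these results do not extend to all universal kernels. Section 6 gives counterexamples for smooth kernels and shows that the exponents in the MMCE bound are optimal.

## 2. Problem Setup

A classifier with any number of classes outputs a label and a confidence $r\in[0,1]$. Let $c\in\{0,1\}$ indicate whether the label is correct. Write $P$ for the law of $(r,c)$, which may be a population or an empirical distribution. Let $\nu$ be the law of $r$, and let $e(r)=\mathbb E[c\mid r]-r$ be the residual. We call $P$ *calibrated* if $e=0$ $\nu$-almost everywhere. For independent draws from $P$,

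$$\mathrm{MMCE}^2(P)=\mathbb E[(c-r)(c'-r')k(r,r')].\tag{1}$$

Unless stated otherwise, $k(r,r')=\exp(-|r-r'|/\sigma)$ with $\sigma>0$. Kumar et al. train with $\sigma=0.4$. The letter $C$ denotes positive constants that depend only on $\sigma$.

The *smooth calibration error* $\mathrm{smCE}(P)$ is the supremum of $\mathbb E[(c-r)f(r)]$ over 1-Lipschitz $f:[0,1]\to[-1,1]$ (Kakade & Foster, 2008). It is within a factor 2 of the lower distance to calibration (Błasiok et al., 2023a).

The training objective is

$$J(P)=\mathbb E\,\ell(r,c)+\lambda\,\mathrm{MMCE}(P),\qquad\lambda>0.\tag{2}$$

We assume that the expected loss is finite and that $\partial_r\ell=-\omega(r)(c-r)$ for a continuous $\omega\ge0$ on $(0,1)$. The Brier score has $\omega=2$, and the negative log likelihood (NLL) has $\omega=1/(r(1-r))$. Multi-class NLL is covered when $r$ is changed through the top logit, because it then differs from the binary NLL of $(r,c)$ by a fixed term.

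## 3. MMCE under Recalibration

### 3.1. Stationary points

For a bounded Borel function $v$, let $P_{tv}$ be the law of $(r+tv(r),c)$. As in Kumar et al., the predicted label is held fixed. Formula (1) makes sense for all real confidences. If $v\in C_c^\infty(0,1)$ and $|t|$ is small, then $r\mapsto r+tv(r)$ is a smooth increasing bijection of $[0,1]$.

Consider the functions $t\mapsto\mathrm{MMCE}^2(P_{tv})$ for $v\in C_c^\infty(0,1)$. We call $P$

- *stationary* if they all have derivative zero at $0$;
- *second-order stationary* if they also have nonnegative second derivative there;
- *locally optimal* if they all have a local minimum at $0$.

The gradient $\nabla F$ of a functional $F$ is defined by $\frac{d}{dt}F(P_{tv})|_{t=0}=\int v\,\nabla F\,d\nu$ for these $v$. Its norm is taken in $L^2(\nu)$.

### 3.2. Why is local optimality not automatic?

Take two equally likely confidences $\frac12\pm s$ with accuracies $\frac12\pm p$. For $0\le s\le p$,

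$$\mathrm{MMCE}^2=\tfrac12(p-s)^2\big(1-\exp(-2s/\sigma)\big).$$

Both $s=0$ and $s=p$ are calibrated, and a barrier separates them. With more confidence values there are many ways to merge groups, and the resulting barriers could enclose an uncalibrated minimum. We will see that this happens for the Gaussian kernel and never for the Laplacian.

### 3.3. The witness function

**In all proofs about the Laplacian kernel we measure $r$ and $e$ in units of $\sigma$.** Thus $x=r/\sigma\in[0,L]$ with $L=1/\sigma$, and $|e|\le L$. Put $\mu=e\nu$, $q(x)=\mu(\{x\})$, and

$$g(x)=\int \exp(-|x-y|)\,d\mu(y),\qquad u(x)=-\int\operatorname{sgn}(x-y)\exp(-|x-y|)\,d\mu(y),$$

with $\operatorname{sgn}0=0$. Let $\mathcal E=\int g\,d\mu=\mathrm{MMCE}^2/\sigma^2$, and write $[s]_+=\max(s,0)$.

The function $g$ is Lipschitz, and $g'=u$ except at atoms of $\mu$. It is a multiple of $\exp(x)$ for $x\le0$ and of $\exp(-x)$ for $x\ge L$. The function $u$ has bounded variation, with

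$$du=g\,dx-2\,d\mu,\qquad u(x\pm)=u(x)\mp q(x).\tag{3}$$

For every bounded Borel $v$, dominated convergence in (1) gives

$$\frac{d}{dt}\mathcal E(P_{tv})\Big|_{t=0}=2\int vG\,d\nu,\qquad G=eu-g.\tag{4}$$

The corner of the kernel causes no difficulty here, since tied confidences stay tied.

**Lemma 1.** *Let $u_\xi=u+(1-2\xi)q$ for $\xi\in[0,1]$, and let $V=\int_{\mathbb R}|u|\,dx$. For $\Psi\in C^1(\mathbb R)$ put $\theta=\int_0^1\Psi'(u_\xi)\,d\xi$. Then*

$$2\int\theta\,eg\,d\nu=\int_{\mathbb R}\big(g^2\Psi'(u)+u\Psi(u)\big)\,dx.\tag{5}$$

*In particular $2\mathcal E=\int(g^2+u^2)\,dx$. Moreover,*

$$T(x):=\tfrac14\big(g(x)^2-u(x+)^2\big)=\int_{(-\infty,x]}(g+G)\,d\nu,\tag{6}$$

*and*

$$\|g\|_\infty\le V\le 2L,\qquad \mathcal E\le LV,\qquad \mathrm{smCE}\le CV,\qquad V\le4\int_{-1}^{L+1}[-u]_+\,dx.\tag{7}$$

*Proof.* The chain rule for functions of bounded variation states that $d\Psi(u)=\theta\,du$ (Ambrosio et al., 2000, Theorem 3.96). Integration by parts gives $\int g\,d\Psi(u)=-\int u\Psi(u)\,dx$. Substituting (3) proves (5), and $\Psi(s)=s$ gives the formula for $\mathcal E$. The chain rule with $\Psi(s)=s^2$ gives $dT=u\,d\mu=(g+G)\,d\nu$, which is (6).

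The first two bounds in (7) follow from the definitions, the decay of $g$, and $|e|\le L$. For bounded Lipschitz $f$, equation (3) gives $2\int f\,d\mu=\int(fg+f'u)\,dx$. Since $\int|g|\,dx\le(L+2)V$, the third bound follows. Finally $\int u\,dx=0$, so $V=2\int[-u]_+\,dx$, and each exponential tail has more than half its integral in its first unit of length. □

## 4. Analyzing the Landscape of MMCE

We first characterize the local minima. We then bound calibration error by gradients, and finally analyze descent.

### 4.1. Local Optimality and Perfect Calibration

**Theorem 1.** *Let $P$ be any distribution with $0<r<1$ almost surely. The following are equivalent:*

1. *$P$ is calibrated.*
2. *$\mathrm{MMCE}(P)=0$.*
3. *$P$ is locally optimal.*
4. *$P$ is second-order stationary.*

*At every stationary point, the Hessian of $\mathrm{MMCE}^2$ extends continuously to $L^2(\nu)$, and its value in the direction $e$ is at most $-4\,\mathrm{MMCE}^2(P)$. If $\nu$ has no atoms, stationarity alone implies calibration.*

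Softmax outputs always satisfy $0<r<1$. The equivalence of statements 1 and 2 is the theorem of Kumar et al. for this kernel.

*Proof.* Lemma 1 and (3) show that statements 1 and 2 are equivalent, and 2 implies 3. For bounded Borel $v$, define the smooth function

$$F_v(t)=\iint(e(x)-tv(x))(e(y)-tv(y))\exp\!\big(-|x-y|-t\operatorname{sgn}(x-y)(v(x)-v(y))\big)\,d\nu(x)\,d\nu(y).$$

For Lipschitz $v$ and small $|t|$, the order of the confidences is preserved, so $F_v(t)=\mathcal E(P_{tv})$. Hence 3 implies 4.

The Hessian $H(v)=F_v''(0)$ is the integral of a quadratic form in $(v(x),v(y))$ with bounded coefficients. It is therefore continuous in $L^2(\nu)$, where $C_c^\infty(0,L)$ is dense. To show that 4 implies 2, it thus suffices to prove $H(e)\le-4\mathcal E$ at a stationary point. At such a point, (4) gives

$$eu=g\quad\nu\text{-almost everywhere}.$$

We first show that $T\le0$. By (6), $dT=g\,d\nu$. Suppose $T(x_0)>0$, so that $g(x_0)\ne0$. If $g(x_0)>0$, then $T$ is nondecreasing to the right of $x_0$ for as long as $g$ stays positive. On that stretch $g^2\ge4T\ge4T(x_0)$. So $g$ can neither reach zero nor decay at infinity, a contradiction. If $g(x_0)<0$, the same argument applies moving left.

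Thus $|u(x+)|\ge|g(x)|$ everywhere. Taking left limits gives the same for $u(x-)$. By (3),

$$\big|\,|u|-|q|\,\big|\ge|g|.\tag{8}$$

If $\nu$ has no atoms, then $q=0$ and $u=0$ at a maximum of $|g|$. So (8) forces $g=0$, which proves the last assertion of the theorem.

We next consider the set $N=\{|q|<|u|\}$, where both one-sided limits of $u$ have the same strict sign. Apply (5) with $\Psi(s)=\sqrt{s^2+\varepsilon^2}$. The right side is at most $2\mathcal E+\varepsilon V$. Since $\Psi'$ is odd and increasing, $\theta$ has the sign of $u$. Also $eg=e^2u$, so $\theta eg\ge0$ almost everywhere. On $N$ we have $\theta\to\operatorname{sgn}u$ as $\varepsilon\to0$. Fatou's lemma gives

$$\int_N|eg|\,d\nu\le\mathcal E.\tag{9}$$

Finally we compute $H(e)$. We have $F_e(t)=(1-t)^2Q(t)$, where

$$Q(t)=\iint\exp\!\big(-|x-y|-t\operatorname{sgn}(x-y)(e(x)-e(y))\big)\,d\mu(x)\,d\mu(y).$$

Here $Q(0)=\mathcal E$. Since $F_e'(0)=2\int eG\,d\nu=0$, we have $Q'(0)=2\mathcal E$. Therefore

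$$H(e)=2Q(0)-4Q'(0)+Q''(0)=-6\mathcal E+Q''(0).$$

Expanding $(e(x)-e(y))^2$ gives

$$\begin{aligned}Q''(0)&=2\int e^3g\,d\nu-2\iint e(x)^2e(y)^2\exp(-|x-y|)\,d\nu(x)\,d\nu(y)\\&\le2\int|e|^3(|g|-|q|)\,d\nu.\end{aligned}$$

In the inequality we kept only the diagonal of the double integral, whose integrand is nonnegative.

Outside $N$, (8) gives $|q|\ge|g|$, so the last integrand is nonpositive. On $N$, (8) gives $|e|=|g|/|u|\le1$, so the integrand is at most $|eg|$. By (9), $Q''(0)\le2\mathcal E$. Hence $H(e)\le-4\mathcal E$. □

### 4.2. Gradient Bounds on Calibration Error

**Theorem 2.** *Let $P$ be uncalibrated with $0<r<1$ almost surely, and let $a=\max_sP(r=s)$. Then*

$$\mathrm{MMCE}\le C\big(\|\nabla\mathrm{MMCE}\|+a^{3/4}\big),\qquad \mathrm{smCE}\le C\big(\|\nabla\mathrm{MMCE}\|^{4/3}+a\big).\tag{10}$$

*For every loss and every $\lambda$ in (2),*

$$\mathrm{smCE}\le C\big(\|\nabla J\|/\lambda+a\big).\tag{11}$$

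In particular, when $\nu$ has no atoms, the loss and the penalty can never cancel at an uncalibrated predictor. On a sample with $m$ distinct confidences, a stationary point of MMCE has empirical MMCE $O(m^{-3/4})$. This is of smaller order than the $m^{-1/2}$ deviation bound of Kumar et al.

*Proof.* By (4),

$$\nabla\mathrm{MMCE}=\frac{G}{\sqrt{\mathcal E}},\qquad \nabla J=\frac{\lambda(G-\kappa e)}{\sqrt{\mathcal E}}\quad\text{with }\kappa=\frac{\sigma\omega\sqrt{\mathcal E}}{\lambda}.$$

We treat both at once. Let $\kappa\ge0$ be any Borel function, and put $\gamma=\|G-\kappa e\|$. For every real $s$,

$$\big(e(s-\kappa)-g\big)^2\ge4[-s]_+[eg]_+.\tag{12}$$

Indeed, if $s<0$ and $eg>0$, the left side equals $(|e|(|s|+\kappa)+|g|)^2$.

Let $b=La$, so that $|q|\le b$, and take $\Psi(s)=-[-s-b]_+^2$. Then $\Psi'\ge0$ and $0\le\theta\le2[-u]_+$. Using (12) with $s=u$, and then (5),

$$\gamma^2\ge2\int\theta\,eg\,d\nu\ge\int u\Psi(u)\,dx\ge\int[-u-b]_+^3\,dx.\tag{13}$$

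Hölder's inequality on $[-1,L+1]$ and (7) give

$$V\le C(a+\gamma^{2/3}).\tag{14}$$

For the joint objective, $\gamma=\sqrt{\mathcal E}\,\|\nabla J\|/\lambda\le\sqrt{LV}\,\|\nabla J\|/\lambda$. Insert this in (14) and absorb the factor $V^{1/3}$ by Young's inequality. This proves (11).

Now take $\kappa=0$. By (6), $T\ge-V-\gamma$. Hence $u^2=g^2-4T\le C(V+\gamma)$ almost everywhere, and

$$2\mathcal E\le(L+1)V^2+CV\sqrt{V+\gamma}\le C(V^{3/2}+\gamma).\tag{15}$$

With (14), this gives $\mathcal E\le C(a^{3/2}+\gamma)$. Since $\gamma=\sqrt{\mathcal E}\,\|\nabla\mathrm{MMCE}\|$, the first bound in (10) follows. That bound gives $\gamma\le C(\|\nabla\mathrm{MMCE}\|^2+a^{3/2})$, and (14) then gives the second. □

### 4.3. Finitely Many Directions Suffice

**Theorem 3.** *Let $P$ be arbitrary, and partition $[0,1]$ into intervals $I_1,\dots,I_B$ with $P(r\in I_j)\le a$. Let $D_j$ be the derivative of $\mathrm{MMCE}^2$ in the direction $v=\mathbf 1_{I_j}$. Then*

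$$\mathrm{smCE}(P)\le C\Big(a+\big(\textstyle\sum_j|D_j|\big)^{1/2}\Big).$$

The proof is in Supplement A.

### 4.4. Convergence of Descent

A *randomized recalibration* of $r$ is a $[0,1]$-valued variable that is conditionally independent of $c$ given $r$. Randomization can break ties, and this removes the term in $a$.

**Theorem 4.** *Let $P_0$ be any law of $(r_0,c)$, and let $0<\tau\le1$. Choose $r_{n+1}$ to minimize*

$$\mathrm{MMCE}^2\big(\mathrm{law}(r',c)\big)+\frac1{2\tau}\mathbb E(r'-r_n)^2$$

*over randomized recalibrations $r'$ of $r_n$. Minimizers exist, and the law $P_n$ of $(r_n,c)$ satisfies*

$$\mathrm{MMCE}(P_n)\le \frac{C}{\sqrt{n\tau}}\qquad(n\ge1).$$

The proof is in Supplement B. The bound depends only on the elapsed time $t=n\tau$, so it persists as $\tau\to0$.

## 5. Related Work

Widmann et al. (2019) extended the zero-if-and-only-if theorem of Kumar et al. (2018) to full probability vectors. Błasiok et al. (2023a) made it quantitative for the Laplacian kernel and showed that the Gaussian kernel admits no polynomial lower bound in the distance to calibration. Those results compare values of calibration measures. We know of no earlier result on the stationary points or local minima of MMCE.

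For a proper loss alone, Błasiok et al. (2023b) characterize smooth calibration through optimality under Lipschitz post-processing. We take the post-processing viewpoint from them. Futami & Nitanda (2025) relate smooth calibration to the functional gradient of a loss. The gradient of a loss alone is $-\omega e$, a pointwise multiple of the residual. The gradient of MMCE is nonlocal and can vanish where the residual does not.

The closest landscape results concern the maximum mean discrepancy to a fixed target. Arbel et al. (2019) give a conditional Łojasiewicz inequality. Boufadène & Vialard (2023) exclude spurious local minima for the Coulomb kernel, and Chizat et al. (2026) prove convergence rates for gradient flows. MMCE has no fixed target, and its signed weights change as points move, so those results do not apply to it.

Several of our tools are classical. The function $T$ is the stress of a one-dimensional screened electrostatic field. Strict saddles are studied by Ge et al. (2015). Theorem 4 uses the scheme of Jordan et al. (1998), its slope estimate (Ambrosio et al., 2005), and the usual passage from a Łojasiewicz inequality to a rate. The counterexample below combines the flat limit of kernels (Driscoll & Fornberg, 2002) with the persistence of strict minima under variational limits (Kohn & Sternberg, 1989).

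## 6. Examples

**Comparison with smoother kernels.** Universality does not suffice for Theorem 1.

**Theorem 5.** *Let $k$ be a universal kernel on $[0,1]$.*

*(a) If $k(r,r')=f(r-r')$ with $f\in C^1$, there is an uncalibrated stationary $P$ whose confidence has a density.*

*(b) If the feature map of $k$ is $C^3$ on some open interval, there is an uncalibrated, locally optimal $P$ with four confidence values in $(0,1)$. The objective $J$ also has an uncalibrated local minimum for all sufficiently large $\lambda$.*

The proof is in Supplement C. Part (a) covers $\exp(-|r-r'|^\alpha/\sigma)$ for every $1<\alpha\le2$. So the Laplacian is the smoothest member of this family whose atomless stationary points are all calibrated. Part (b) covers the Gaussian kernel at every bandwidth.

**Sharpness of the gradient bounds.** None of the four exponents in (10) can be increased.

**Proposition 6.** *Fix $\sigma$. There are two families of distributions, indexed by $\delta\to0$, with $\mathrm{MMCE}=\Theta(\delta^{3/2})$ and $\mathrm{smCE}=\Omega(\delta^2)$. In the first, $a=0$ and $\|\nabla\mathrm{MMCE}\|=O(\delta^{3/2})$. In the second, $\nabla\mathrm{MMCE}=0$ and $a=\Theta(\delta^2)$.*

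The proof is in Supplement D.

## 7. Conclusion

For the Laplacian kernel, local optimality of MMCE already implies calibration, and the gradient bounds the calibration error. For sufficiently smooth kernels, local optimality does not imply calibration.

These results concern unweighted MMCE on the distribution being optimized. They apply to network weights when changes in the weights can realize the relevant recalibration directions. Theorem 4 assumes exact proximal steps. We have not treated mini-batch training or the reweighted MMCE estimator.

## Supplementary Material

### A. Proof of Theorem 3

Let $U$ be the supremum of $[-u]_+$ over points that are not atoms. By (3), $u\ge-U$ everywhere, and by (7), $V\le CU$.

Take a non-atom $x_1$ with $u(x_1)<0$. The reflection $(r,c)\mapsto(1-r,1-c)$ replaces $g(x)$ by $-g(L-x)$ and $u(x)$ by $u(L-x)$. With the bins reflected too, it preserves $a$, $U$ and $\sum_j|D_j|$. We may therefore assume $g(x_1)\ge0$. Let

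$$x_0=\sup\{x<x_1:u(x+)\ge0\}.$$

The set is nonempty, since otherwise $g$ would decrease strictly from $g(-\infty)=0$ to $g(x_1)\ge0$. Also $x_0<x_1$, because $u$ is continuous at $x_1$.

On $I=(x_0,x_1]$ we have $-U\le u\le0$. Hence $0\le g(x_1)\le g\le g(x_0)$ and $|G|\le LU+V\le CU$ there. At $x_0$ we have $u(x_0+)\le0$, while at least one of $u(x_0\pm)$ is nonnegative. So $|u(x_0+)|\le2La$. Now (6) gives

$$4\int_IG\,d\nu\le4\big(T(x_1)-T(x_0)\big)\le4L^2a^2-u(x_1)^2.$$

The set $I\cap[0,L]$ consists of whole bins and parts of at most two others. By (4), $|\int_IG\,d\nu|\le C(\sum_j|D_j|+aU)$. Taking the supremum over $x_1$,

$$U^2\le C\Big(a^2+aU+\sum_j|D_j|\Big).$$

Solving for $U$ and using $\mathrm{smCE}\le CV\le CU$ finishes the proof. □

### B. Proof of Theorem 4

**Existence.** Let $p=\mathbb E[c\mid r_n]$. Randomized recalibrations correspond to laws of $(r_n,p,r')$ on $[0,1]^3$ with the given $(r_n,p)$ marginal. These form a weakly compact set. Replacing $c$ by $p$ in (1) does not change its value and shows that the objective is weakly continuous.

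**The step bounds the gradient.** Use the notation of Section 3.3 for $P_{n+1}$, and put $d^2=\mathbb E(r_{n+1}-r_n)^2/\sigma^2$. The minimized objective, divided by $\sigma^2$, is $\mathcal E+d^2/(2\tau)$.

Let $G_\xi=eu_\xi-g$. Define $\widetilde G=0$ where $x=0$ and $G_\xi>0$, and where $x=L$ and $G_\xi<0$. Elsewhere put $\widetilde G=G_\xi$. Let $\gamma$ be the norm of $\widetilde G$ in $L^2(\nu\otimes d\xi)$.

Draw $\xi$ uniformly from $[0,1]$, independently of everything else, and move $x$ to $x+tv(x,\xi)$ with $v$ bounded. By dominated convergence, the right derivative of $\mathcal E$ at $t=0$ is

$$2\iint vG\,d\xi\,d\nu-\sum_xq(x)^2\iint|v(x,\xi)-v(x,\xi')|\,d\xi\,d\xi'.$$

The last double integral is at least

$$\iint\operatorname{sgn}(\xi-\xi')\big(v(x,\xi)-v(x,\xi')\big)\,d\xi\,d\xi'=2\int(2\xi-1)v(x,\xi)\,d\xi.$$

So the derivative is at most $2\iint vG_\xi\,d\xi\,d\nu$.

Take $v=-\widetilde G$, set to zero for $x\in(0,\eta)\cup(L-\eta,L)$. For small $t>0$ the moved confidence stays in $[0,L]$, so it is an admissible competitor. Optimality and the Cauchy–Schwarz inequality give $0\le-2\|v\|^2+d\|v\|/\tau$. Letting $\eta\to0$, we obtain $d\ge2\tau\gamma$.

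**The gradient bounds MMCE.** Where $u_\xi<0$ and $eg>0$, the sign of $G_\xi$ is opposite to that of $e$. Since $e(0)\ge0$ and $e(L)\le0$, we have $\widetilde G=G_\xi$ at such points. So (12) gives $\widetilde G^2\ge4[-u_\xi]_+[eg]_+$ everywhere. Integrating in $\xi$ and $x$ yields (13) with $b=0$, and hence $V\le C\gamma^{2/3}$.

For $x<L$ we have $G=\int G_\xi\,d\xi\ge\int\widetilde G\,d\xi$, so (6) gives $T(x)\ge-V-\gamma$. For $x\ge L$ we have $T(x)=0$. Thus (15) applies, and $\mathcal E\le C\gamma$.

**The rate.** Comparing $r_{n+1}$ with the competitor $r'=r_n$,

$$\mathcal E_n\ge\mathcal E_{n+1}+\frac{d^2}{2\tau}\ge\mathcal E_{n+1}+\beta\tau\mathcal E_{n+1}^2,$$

where $\beta>0$ depends only on $\sigma$. If $\mathcal E_{n+1}>0$, then $\mathcal E_{n+1}\le L^2$ and $\tau\le1$ give

$$\frac1{\mathcal E_{n+1}}-\frac1{\mathcal E_n}\ge\frac{\beta\tau}{1+\beta\tau\mathcal E_{n+1}}\ge\frac{\beta\tau}{1+\beta L^2}.$$

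Summing shows that $\mathcal E_n\le C/(n\tau)$. □

### C. Proof of Theorem 5

Here confidences are in their original units.

**(a)** For a signed measure $\mu$ put $g(r)=\int f(r-r')\,d\mu(r')$. When $\mu=e\nu$, the gradient of $\mathrm{MMCE}^2$ is $2(eg'-g)$, as in (4).

Let $h(s)=f(0)-f(s)$. Universality gives $h(s)>0$ for $s>0$, while $h(s)\to0$ as $s\to0$. So $(\log h)'$ is unbounded above near $0$, and some $s<\frac14$ has $h'(s)>4h(s)$.

For $\mu=\delta_{(1+s)/2}-\delta_{(1-s)/2}$, we have $g=\pm h(s)$ and $g'=h'(s)$ at the points $(1\pm s)/2$. Spread each atom uniformly over a short interval. By uniform continuity of $f$ and $f'$, the new ratio $e=g/g'$ has the sign of $\mu$ on its support. There it is bounded away from zero and satisfies $|e|<\frac14$.

Set $\nu=\mu/(Ze)$, where $Z>0$ normalizes the mass, and set $\mathbb E[c\mid r]=r+e(r)\in[0,1]$. This $P$ is uncalibrated, and its gradient is $2(eg'-g)/Z=0$.

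**(b)** Let $\phi$ be the feature map. We first find $r_*\in(0,1)$ at which $\phi,\phi',\phi'',\phi'''$ are linearly independent. Suppose there is none. Take the least $j\le3$ such that $\phi,\dots,\phi^{(j)}$ are dependent throughout the given interval. On a subinterval, $\phi^{(j)}$ is then a combination of lower derivatives with continuous coefficients. All functions in the RKHS satisfy the same linear differential equation there. Their restrictions form a finite-dimensional space, contradicting universality.

We next solve a polynomial problem. For $y\in\mathbb R^4$ let

$$m_j(y)=\sum_{i=1}^4w_i(p_i-y_i)y_i^j,\qquad w=(12,9,252,6),\qquad p=\big(-\tfrac13,\tfrac73,\tfrac{41}{21},\tfrac{11}3\big).$$

At $y^*=(0,1,2,3)$, the numbers $w_i(p_i-y_i^*)$ are $(-4,12,-12,4)$. So $(m_0,m_1,m_2,m_3)=(0,0,0,24)$. The gradients of $m_0,\dots,m_3$ at $y^*$ are the rows of

$$\begin{pmatrix}-12&-9&-252&-6\\-4&3&-516&-14\\0&15&-1056&-30\\0&27&-2160&-54\end{pmatrix}.$$

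The upper left $3\times3$ minor is $-1728$. So the first three rows are independent, and their kernel is spanned by $z=(-2,2,0,1)$.

The Lagrangian $m_3+9m_2-27m_1+9m_0$ has zero gradient at $y^*$. Its Hessian there is $\operatorname{diag}(576,396,-10944,-504)$, whose value on $z$ is $3384>0$. Hence $y^*$ is a strict local minimizer of $m_3$ on $S=\{m_0=m_1=m_2=0\}$. Choose a closed ball $\mathcal B$ around $y^*$ so small that $m_3>24$ on $(S\cap\mathcal B)\setminus\{y^*\}$, and that throughout $\mathcal B$ the $y_i$ are distinct and $y_i\ne p_i$.

Finally we transfer this minimum to MMCE. Give group $i$ probability $w_i/279$, confidence $r_*+\varepsilon y_i$ and accuracy $r_*+\varepsilon p_i$. For small $\varepsilon>0$, every $y\in\mathcal B$ defines an uncalibrated distribution. Put $\phi_j=\phi^{(j)}(r_*)/j!$. Taylor's formula gives, uniformly on $\mathcal B$,

$$\Phi_\varepsilon(y):=279\,\varepsilon^{-4}\,\mathrm{MMCE}=\Big\|\sum_{j=0}^3\varepsilon^{j-3}m_j(y)\phi_j\Big\|+o(1).$$

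Let $\rho>0$ be the distance from $\phi_3$ to the span of $\phi_0,\phi_1,\phi_2$. Then $\Phi_\varepsilon\ge\rho|m_3|-o(1)$. If $\Phi_\varepsilon(y_\varepsilon)$ stays bounded along a sequence $\varepsilon\to0$, linear independence forces every limit point of $y_\varepsilon$ into $S$. By compactness,

$$\liminf_{\varepsilon\to0}\ \min_{\partial\mathcal B}\Phi_\varepsilon>24\rho.$$

On the other hand, choose $\alpha_j$ with $\|\sum_{j\le2}\alpha_j\phi_j+24\phi_3\|=24\rho$. The implicit function theorem gives $y_\varepsilon\to y^*$ with $m_j(y_\varepsilon)=\alpha_j\varepsilon^{3-j}$ for $j\le2$. Then $\Phi_\varepsilon(y_\varepsilon)\to24\rho$.

So for small $\varepsilon$, the minimum of MMCE on $\mathcal B$ is strictly below its minimum on $\partial\mathcal B$. An interior minimizer is uncalibrated and locally optimal. For this fixed $\varepsilon$ the expected loss is bounded on $\mathcal B$, so the strict gap also holds for $J$ once $\lambda$ is large. □

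### D. Proof of Proposition 6

Work in units of $\sigma$, with the origin moved to $r=\frac12$, and put $\eta=L/4$. Fix $A\ge0$. Let $\mu_0$ be the odd signed measure whose restriction to $x>0$ is Lebesgue measure on $[\delta,2\delta]$ plus an atom of mass $A\delta^2$ at $2\delta$. Define $g_0,u_0$ from $\mu_0$ as in Section 3.3. Then $g_0$ is odd and $u_0$ is even.

For $x,y\in[\delta,2\delta]$,

$$\exp(-|x-y|)-\exp(-x-y)=(2+o(1))\min(x,y).$$

So $\delta^2\le g_0\le5\delta^2$ on this interval when $\delta$ is small. From $u_0(2\delta+)=-g_0(2\delta)$ and (3),

$$\begin{aligned}u_0(2\delta)&=A\delta^2-g_0(2\delta),\\u_0(x)&=2A\delta^2-g_0(2\delta)+(2+o(1))(2\delta-x)\qquad(\delta\le x<2\delta).\end{aligned}$$

Define an odd residual by $1/e=\max(u_0/g_0,1/\eta)$ on $[\delta,2\delta]$. These estimates give $Z:=\int e^{-1}d\mu_0=\Theta(1)$. Set $\nu=\mu_0/(Ze)$. Since $|e|\le\eta$, this defines a valid $P$, with $\mu=\mu_0/Z$.

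Then $\mathcal E=\int g\,d\mu=\Theta(\delta^3)$. The test function $r-\frac12$ gives $\mathrm{smCE}=\Omega(\delta^2)$. By construction, $G=0$ wherever $u_0\ge|g_0|/\eta$ on the support.

For the first family take $A=0$, so there are no atoms. The set where $G\ne0$ lies within $O(\delta^2)$ of $\pm2\delta$. On it $|e|=\eta$, so its $\nu$-mass is $O(\delta^2)$, and $|G|=O(\delta^2)$ there. Hence $\|G\|=O(\delta^3)$ and $\|\nabla\mathrm{MMCE}\|=O(\delta^{3/2})$.

For the second family take $A=5+5/\eta$. Then $u_0\ge|g_0|/\eta$ on the whole support, so $G=0$. At $2\delta$ we have $1/\eta\le1/e\le A$, so each of the two atoms of $\nu$ has mass $\Theta(\delta^2)$. □
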